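\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tp}{^{\top}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{On the majorant property of $L^p$ costs with the state matrix in companion form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For a Hurwitz companion matrix $A$ of order $n$ and $Q\succeq0$, the solution of
$XA+A\tp X=-Q$ is known to be entrywise nonnegative. Equivalently, the $L^2$ norm
of the response $Q^{1/2}e^{At}x$ is at most that of $Q^{1/2}e^{At}y$ whenever
$|x_k|\le y_k$ for all $k$. We determine how much of this property survives in
$L^p$. The worst-case ratio of the two $L^p$ norms, over all such $A,Q,x,y$, is of
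order $\log n$ for $p=1$, is bounded independently of $n$ for each $1<p\le2$, is of
order $n^{1/2-1/p}$ for each $2<p<\infty$, and equals $2n-1$ for $p=\infty$. The
lower bounds come from explicit examples, which for $p>2$ have real spectrum. The
dimension-free bound rests on a Fourier multiplier built from the Horner
polynomials of $A$. We also show that $2n-1$ is the best constant valid for all
norms that do not increase along the trajectories of such systems.
\end{abstract}

\section{Introduction}

L.~Fortuna conjectured that Lyapunov equations in companion form have entrywise
nonnegative solutions. Ferrante \cite{F1} recorded the conjecture and, using
\cite{F2}, proved it for real eigenvalues. Wang, Colaneri and Chen \cite{WCC} then
proved it in general and disproved its discrete-time analogue. These results
concern quadratic costs. This paper determines how far the continuous-time result
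extends to other costs.

Consider a real Hurwitz polynomial $a(s)=s^n+a_{n-1}s^{n-1}+\dots+a_0$ and its
companion matrix
\begin{equation}\label{comp}
A=\begin{bmatrix}
0&1&&0\\
\vdots&&\ddots&\\
0&0&&1\\
-a_0&-a_1&\dots&-a_{n-1}
\end{bmatrix}.
\end{equation}
For a real matrix $Q=Q\tp\succeq0$ and $1\le p\le\infty$, define the \emph{cost} of
the initial state $x\in\R^n$ by
\[
J_p(x):=\big\|Q^{1/2}e^{At}x\big\|_{L^p(0,\infty)},
\]
where $\R^n$ carries the Euclidean norm. Then $J_2(x)^2=x\tp Xx$, where
\begin{equation}\label{lyap}
XA+A\tp X=-Q.
\end{equation}

Write $|x|\le y$ if $|x_k|\le y_k$ for all $k$. Entrywise nonnegativity of $X$ is
equivalent to the implication
\begin{equation}\label{maj}
|x|\le y\quad\Longrightarrow\quad J_2(x)\le J_2(y).
\end{equation}
One direction is clear, and for the other it suffices to take $x=e_k-e_l$ and
$y=e_k+e_l$. Thus Fortuna's property says that, when the initial value and
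derivatives of a scalar differential equation are known only in magnitude, the
worst case is the one in which all signs agree. In this form the property makes
sense for any cost, including the integral of the absolute error ($p=1$) and the
peak error ($p=\infty$).

\begin{definition}
The \emph{majorant constant} $M_p(n)$ is the least $M$ such that
$J_p(x)\le MJ_p(y)$ for every Hurwitz matrix \eqref{comp} of order $n$, every
$Q\succeq0$, and all $x,y\in\R^n$ with $|x|\le y$.
\end{definition}

The name is borrowed from the problem of Hardy and Littlewood \cite{HL}, in which
Fourier coefficients take the place of initial derivatives. In that problem a
uniform constant exists, for finite $p$, exactly when $p$ is an even integer
\cite{Ba}. The answer for companion systems is quite different. The theorem of
\cite{WCC} states that $M_2(n)=1$, and we know of no earlier estimate for
$p\ne2$. Throughout, $c$ and $C$ denote positive absolute constants, and $C_p$
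depends only on $p$. Their values may change from line to line.

\begin{theorem}\label{main}
For every $n\ge2$ the following hold.
\begin{enumerate}
\item[(i)] $c\log n\le M_1(n)\le C\log n$.
\item[(ii)] If $1<p<2$, then $M_p(n)\le C_p$. Moreover,
$\sup_{N}M_p(N)\ge\tan\frac{\pi}{2p}>1$.
\item[(iii)] If $2<p<\infty$, then
$c\,n^{1/2-1/p}\le M_p(n)\le C_p\,n^{1/2-1/p}$.
\item[(iv)] $M_\infty(n)=2n-1$.
\end{enumerate}
The lower bounds in (iii) and (iv) remain valid if $A$ is required to have only
real eigenvalues.
\end{theorem}

\begin{remark}
Hence \eqref{maj} holds in all dimensions with constant one only for $p=2$, and
with some dimension-free constant exactly for $1<p\le2$. The same orders of growth
govern monotonicity on the nonnegative orthant. Indeed, the best constant for
$0\le x\le y$ is at most $M_p(n)$, and splitting $x$ into its positive and negative
parts shows that it is at least $M_p(n)/2$.
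\end{remark}

\begin{remark}
Most of the work goes into the upper bounds for $p<2$, which use the companion
structure well beyond \eqref{maj}. The upper bounds for $p>2$ combine \eqref{maj}
with known tools: Pick interpolation, the multi-frequency Calder\'on--Zygmund
decomposition of Nazarov, Oberlin and Thiele \cite{NOT}, and the bound for the peak
gain by Hankel singular values \cite{BD,GCP}. For the theorems of Mikhlin,
Marcinkiewicz and van der Corput we refer to \cite{Gr}.
\end{remark}

\section{Problem simplification}

We make three reductions. The first two parallel those of \cite{F1}.

First, it is enough to consider $Q=qq\tp$ with $q\in\R^n$. If $q$ is a centered
Gaussian vector with covariance $Q$ and $p<\infty$, then $\mathbb E|q\tp\xi|^p$ is a
fixed multiple of $(\xi\tp Q\xi)^{p/2}$, so the rank-one inequalities can be
averaged. For $p=\infty$ we take instead the supremum over $q=Q^{1/2}q_0$ with $q_0$
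a unit vector. From now on $|x|\le y$, $y\ne0$, and
\[
u(t):=q\tp e^{At}y,\qquad v(t):=q\tp e^{At}x\qquad(t\ge0).
\]
Thus $M_p(n)$ is the best constant in $\|v\|_p\le M\|u\|_p$. Functions on
$(0,\infty)$ are extended by zero when we take Fourier transforms. The Laplace
transforms of $u$ and $v$ are
\[
U(z)=q\tp(zI-A)^{-1}y,\qquad V(z)=q\tp(zI-A)^{-1}x .
\]

Second, for fixed $q,x,y$, the norms $\|u\|_p$ and $\|v\|_p$ depend continuously on
the Hurwitz matrix $A$. In proving upper bounds we may therefore assume that the
eigenvalues are simple.

Third, $M_p(n)$ is nondecreasing in $n$. Let $B$ be the companion matrix of
$a(s)(s+L)$, $L>0$, and define $\Pi:\R^{n+1}\to\R^n$ by
$(\Pi\xi)_k=\xi_k+\xi_{k+1}/L$. Then $\Pi B=A\Pi$. Hence the data $B$, $\Pi\tp q$,
$(x,0)$, $(y,0)$ produce responses that converge to $v$ and $u$ in $L^p$ as
$L\to\infty$.

\section{Preliminaries}

The vector $\nu(s):=[1\ s\ \dots\ s^{n-1}]\tp$ satisfies
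\begin{equation}\label{nu}
(sI-A)\nu(s)=a(s)e_n .
\end{equation}
Consequently, a left eigenvector $\ell$ of $A$ with eigenvalue $\zeta$ can be
normalized so that
\begin{equation}\label{left}
\ell\tp\nu(s)=a(s)/(s-\zeta).
\end{equation}
These two identities do not require stability.

We first recall the quadratic case, with a short proof for completeness. Like the
proof in \cite{WCC}, it is an induction on the dimension.

\begin{lemma}[\cite{WCC}]\label{quad}
The solution of \eqref{lyap} is entrywise nonnegative. Hence
$\|v\|_2\le\|u\|_2$ for every $q$.
\end{lemma}
\begin{proof}
The case $n=1$ is trivial. By continuity we may assume $Q\succ0$, so that
$X\succ0$. Write $X=X_{nn}bb\tp+\operatorname{diag}(X',0)$, where $b=Xe_n/X_{nn}$ and
$X'\succ0$ is the Schur complement. Let $A'$ be the companion matrix of the monic
polynomial $b\tp\nu(s)$. If $\xi=(\xi',\xi_n)$ and $b\tp\xi=0$, then
$X\xi=(X'\xi',0)$, and the first $n-1$ entries of $A\xi$ form $A'\xi'$. Thus
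$(\xi')\tp X'A'\xi'=\xi\tp XA\xi<0$ for $\xi'\ne0$. It follows that $A'$ is Hurwitz,
so $b$ has positive entries, and $X'$ is entrywise nonnegative by induction.
\end{proof}

The next inequality and its proof follow Borwein and Erd\'elyi \cite{BE}.

\begin{lemma}\label{nik}
Let $\mathcal H$ be a translation-invariant space of exponential polynomials on
$\R$ of dimension at most $n$. For $g\in\mathcal H$, $d>0$ and $r\in\{1,2\}$,
\[
|g(t)|^r\le\frac nd\int_{t-d}^{t+d}|g|^r .
\]
\end{lemma}
\begin{proof}
Choose a basis $(g_j)$ of unit vectors of $\mathcal H\subset L^r(0,d)$, orthonormal
if $r=2$ and an Auerbach basis if $r=1$. Then
$|g(\tau)|^r\le\|g\|_{L^r(0,d)}^r\sum_j|g_j(\tau)|^r$, and the sum is at most $n/d$
at some $\tau_0\in[0,d]$. Apply this to $g(\cdot+t-\tau_0)$.
\end{proof}

The rest of this section constructs a Fourier multiplier that maps $u$ to $v$ up to
a controlled error. We begin with an estimate for alternating sums.

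\begin{lemma}\label{alt}
Let $\sum_{j=0}^N\alpha_js^j$ have positive coefficients and only real zeros, and
put $\alpha_j=0$ for $j>N$. If $h\ge1$ and $\alpha_h\le\alpha_{h-1}$, then
\[
\alpha_h-\alpha_{h+1}+\alpha_{h+2}-\dots\ge\alpha_h/5 .
\]
\end{lemma}
\begin{proof}
We may assume $h\le N$. By Newton's inequalities, the ratios
$r_j=\alpha_{j+1}/\alpha_j$, $0\le j\le N$, are strictly decreasing. Put
$d_j=\alpha_j-\alpha_{j+1}$. We claim that $d_{j+1}\le4d_j$ for $j\ge h$. This is
clear for $j\ge N$. For $h\le j<N$, Newton's inequalities for the real-rooted
polynomial $(ts-1)\sum_l\alpha_ls^l$, whose coefficient of $s^{l+1}$ is
$\alpha_l(t-r_l)$, give
\[
r_{j-1}(t-r_j)^2\ge r_j(t-r_{j-1})(t-r_{j+1}).
\]
Take $t=2-r_j$ and use $r_j<r_{j-1}\le1$. We obtain $4(1-r_j)\ge r_j(1-r_{j+1})$,
which is the claim. Therefore $\alpha_h=\sum_{j\ge h}d_j\le5(d_h+d_{h+2}+\cdots)$.
\end{proof}

Set $a_n=1$, and $a_j=0$ for $j<0$ or $j>n$. We use two classical properties of
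Hurwitz polynomials. By the Hermite--Biehler theorem, $\sum_ja_{2j}s^j$ and
$\sum_ja_{2j+1}s^j$ have only real zeros. Since all minors of the Hurwitz matrix
are nonnegative \cite{As},
\begin{equation}\label{hur}
a_{j-1}a_{j+2}\le a_ja_{j+1}.
\end{equation}
Hence the numbers $\omega_0:=0$, $\omega_j:=(a_{j-1}/a_{j+1})^{1/2}$ for $0<j<n$,
and $\omega_n:=\infty$ form a nondecreasing sequence.

For $1\le k\le n$, let $R_k\in(0,\infty)$ be the point of
$[\omega_{k-1},\omega_k]$ nearest to $a_{k-1}/a_k$. With $k$ fixed, write
$b_j:=a_jR_k^{j-k}$ and $\mu_k:=\max_jb_j$. The choice of $R_k$ gives
\begin{equation}\label{b}
\begin{aligned}
&b_{j+1}\le b_{j-1}\quad(j\ge k),&\qquad& b_{k-1}>b_k\ \Rightarrow\ b_{k+1}=b_{k-1},\\
&b_{j-1}\le b_{j+1}\quad(j<k),&& b_k>b_{k-1}\ \Rightarrow\ b_{k-2}=b_k .
\end{aligned}
\end{equation}
In particular $\mu_k=\max(b_k,b_{k+1})=\max(b_{k-1},b_{k-2})$. Define
\[
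\gamma_k(r):=\begin{cases}a_k+a_{k+1}r,&0<r\le R_k,\\
a_{k-1}r^{-1}+a_{k-2}r^{-2},&r>R_k.\end{cases}
\]
At $r=R_k$ both expressions lie in $[\mu_k,2\mu_k]$. Therefore
\begin{equation}\label{gam}
\gamma_k(r)\ge\mu_k\min\Big(\frac r{R_k},\frac{R_k^2}{r^2}\Big),\qquad
\gamma_k(r')\le C\gamma_k(r)\quad(r\le r'\le3r).
\end{equation}
For a polynomial $P(z)=\sum_j\pi_jz^j$, put
\[
T_k^+P(z):=\sum_{j\ge k}\pi_jz^{j-k},\qquad T_k^-P(z):=T_k^+P(z)-z^{-k}P(z).
\]
The $T_k^+a$ are the Horner polynomials of $a$. From $Ae_k=e_{k-1}-a_{k-1}e_n$ we
get the standard identity, also used in \cite{WCC},
\begin{equation}\label{horner}
(T_k^+a)(A)\,e_n=e_k .
\end{equation}

\begin{lemma}\label{ell}
Let $g=T_k^+a(i\omega)$ if $0<\omega\le R_k$, and $g=T_k^-a(i\omega)$ if
$\omega>R_k$. Then $\re g+\im g\ge\gamma_k(\omega)/10$.
\end{lemma}
\begin{proof}
Suppose first that $\theta:=\omega/R_k\le1$, and put $c_j=b_j\theta^{j-k}$. Then
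\[
\re g=c_k-c_{k+2}+\cdots,\qquad\im g=c_{k+1}-c_{k+3}+\cdots,\qquad
\gamma_k(\omega)=c_k+c_{k+1}.
\]
By \eqref{b} and Lemma \ref{alt}, $\re g\ge c_k-c_{k+2}\ge0$ and
$\im g\ge c_{k+1}/5$. If $b_k>b_{k-1}$, then $c_k\le c_{k-2}$, and Lemma \ref{alt}
also gives $\re g\ge c_k/5$. If $b_k\le b_{k-1}$, then \eqref{hur} gives
$c_{k+2}\le c_{k+1}$, so that
$c_k+c_{k+1}\le\re g+2c_{k+1}\le\re g+10\im g$. The claim follows in both cases.

If instead $\theta:=R_k/\omega<1$, then
\[
g=i\theta\,\overline{\textstyle\sum_{j\ge0}b_{k-1-j}(i\theta)^j},\qquad
\gamma_k(\omega)=\theta(b_{k-1}+\theta b_{k-2}).
\]
The reversed sequence $(b_{2k-1-j})_j$ has all the properties used above, and the
map $z\mapsto i\bar z$ preserves $\re z+\im z$. So the same argument applies.
\end{proof}

The matching upper bounds come from contour integrals. For $0<\delta\le1/4$, let
$\Gamma_k^\pm$ be the closed curves
\[
s=R_k\exp(i\varphi\pm\delta\sin^2\varphi),\qquad0\le\varphi\le2\pi .
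\]

\begin{lemma}\label{cont}
There is an absolute constant $\delta$ such that, on both curves,
\[
\int_{\Gamma_k^\pm}\frac{|a(s)|+|a(-s)|}{|s|^k}
\Big(\frac{|s|}{|\re s|}\Big)^{1/2}\frac{|ds|}{|s|}\le C\mu_k .
\]
\end{lemma}
\begin{proof}
We read the coefficients as probabilities, as in \cite{Ha}. Let $Z_\tau$ take the
value $j$ with probability proportional to $b_je^{j\tau}$, and put
$\Lambda(\tau)=\log\sum_jb_je^{(j-k)\tau}$. Then $\Lambda'$, $\Lambda''$, $\Lambda'''$
are the first three cumulants of $Z_\tau-k$. The polynomial $a$ is a product of
linear and quadratic factors with positive coefficients, so $Z_\tau$ is a sum of
independent variables $Y$ with values in $\{0,1,2\}$. This gives
$|\Lambda'''|\le2\Lambda''$. With $\sigma^2:=\Lambda''(0)$, it follows that
$\sigma^2/2\le\Lambda''(\tau)\le2\sigma^2$ for $|\tau|\le1/4$.

For integers $|d|\le2$ we have $\cos d\varphi\le1-\frac12d^2\sin^2\varphi$. If $Y'$
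is an independent copy of $Y$, then
\[
|\mathbb Ee^{i\varphi Y}|^2=\mathbb E\cos\varphi(Y-Y')
\le1-\operatorname{Var}(Y)\sin^2\varphi .
\]
Multiplying these bounds, for $s=R_ke^{\tau+i\varphi}$ and $|\tau|\le1/4$ we obtain
\begin{align*}
|a(\pm s)|\,|s|^{-k}&\le\exp\big(\Lambda(\tau)-\tfrac12\Lambda''(\tau)\sin^2\varphi\big)\\
&\le\exp\big(\Lambda(0)+\Lambda'(0)\tau+\sigma^2\tau^2-\tfrac14\sigma^2\sin^2\varphi\big).
\end{align*}
The largest atom of $Z_0$ has mass $\mu_ke^{-\Lambda(0)}$, which is at least
$3/(16\sigma+4)$ by Chebyshev's inequality. This mass is attained at some
$j\in\{k,k+1\}$, and its product with $(j-\mathbb EZ_0)^2$ is at most $\sigma^2$.
Thus
\[
e^{\Lambda(0)}\le C(1+\sigma)\mu_k,\qquad|\Lambda'(0)|\le C(1+\sigma^2).
\]
Now take $|\tau|=\delta\sin^2\varphi$ with $\delta$ a sufficiently small absolute
constant. The integral in the statement is then at most
\[
C\mu_k\int_0^{2\pi}(1+\sigma)e^{-\sigma^2\sin^2\varphi/8}|\cos\varphi|^{-1/2}\,d\varphi
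\le C\mu_k .\qedhere
\]
\end{proof}

We can now prove the key lemma. Its constants do not depend on $n$.

\begin{lemma}\label{mult}
There is a smooth function $m$ on $\R\setminus\{0\}$, depending on $A,x,y$ but not
on $q$, such that for every $q$ and $l=0,1,2$,
\[
|\omega^lm^{(l)}(\omega)|\le C,\qquad
\big|\omega^l\partial_\omega^l\big(V(i\omega)-m(\omega)U(i\omega)\big)\big|
\le C|\omega|^{-1/2}\|u\|_2 .
\]
\end{lemma}
\begin{proof}
We treat $\omega>0$ and set $m(-\omega)=\overline{m(\omega)}$. For $\rho>0$ write
\[
[F]_\rho:=\max_{0\le l\le2}\rho^l\big|\partial_\omega^lF(i\omega)\big|_{\omega=\rho},
\]
so that $[F_1F_2]_\rho\le4[F_1]_\rho[F_2]_\rho$.

\emph{Step 1: the multiplier.} Let $\Sigma$ be the sector
$\pi/6\le\arg z\le5\pi/6$. Let $\Sigma_k^+$ and $\Sigma_k^-$ be its parts where
$|z|\le e^{\delta/8}R_k$ and $|z|\ge e^{-\delta/8}R_k$, respectively. Since
$\sin^2\varphi\ge1/4$ in $\Sigma$, the set $\Sigma_k^+$ lies inside $\Gamma_k^+$ and
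$\Sigma_k^-$ lies outside $\Gamma_k^-$. For $z\in\Sigma_k^\pm$ we thus have
\begin{equation}\label{cauchy}
T_k^\pm P(z)=\frac1{2\pi i}\int_{\Gamma_k^\pm}\frac{P(s)}{s^k}\frac{ds}{s-z},
\qquad|s-z|\ge c\max(R_k,|z|)\ \text{ on }\Gamma_k^\pm .
\end{equation}
Take $P=a$ and use
\[
\frac1{s-z}=\frac1s+\frac z{s(s-z)}=-\frac1z+\frac s{z(s-z)} .
\]
By Lemma \ref{cont}, for $l\le2$ the quantity $|z^l\partial_z^lT_k^\pm a(z)|$ is at
most $C(a_k+\mu_k|z|/R_k)$ for the plus sign, and at most
$C(a_{k-1}/|z|+\mu_kR_k^2/|z|^2)$ for the minus sign. By \eqref{gam},
\begin{equation}\label{upper}
|z^l\partial_z^lT_k^\pm a(z)|\le C\gamma_k(|z|)\qquad(z\in\Sigma_k^\pm,\ l\le2).
\end{equation}
Lemma \ref{ell} and continuity give $(\re+\im)T_k^\pm a(iR_k)\ge\mu_k/10$. By
\eqref{upper} there is an absolute $\eta\in(0,\delta/8)$ such that
$(\re+\im)T_k^\pm a(i\omega)\ge\mu_k/20$, for both signs, whenever
$|\log(\omega/R_k)|\le\eta$.

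Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on
$(0,e^{-\eta}]$ and to $0$ on $[e^\eta,\infty)$. On $\Sigma$ define
\[
T_kP(z):=\chi(|z|/R_k)\,T_k^+P(z)+\big(1-\chi(|z|/R_k)\big)\,T_k^-P(z),
\]
and put
\[
g_x:=\sum_kx_kT_ka,\qquad g_y:=\sum_ky_kT_ka,\qquad G(\rho):=\sum_ky_k\gamma_k(\rho).
\]
By \eqref{upper}, $[g_x]_\rho+[g_y]_\rho\le CG(\rho)$. By Lemma \ref{ell}, the choice
of $\eta$ and $y_k\ge0$, we have $(\re+\im)g_y(i\rho)\ge cG(\rho)$. Hence
$[1/g_y]_\rho\le C/G(\rho)$, and
\[
m(\omega):=g_x(i\omega)/g_y(i\omega)
\]
satisfies the first estimate. By homogeneity, it remains to prove that, when
$\|u\|_2\le1$, the function $\mathcal E:=g_yV-g_xU$ satisfies
\begin{equation}\label{goal}
[\mathcal E]_\rho\le CG(\rho)\rho^{-1/2}.
\end{equation}

\emph{Step 2: cancellation of the poles.} Let $h_x=\sum_kx_kT_k^+a$ and
$h_y=\sum_ky_kT_k^+a$. By \eqref{horner}, $h_y(A)x=h_y(A)h_x(A)e_n=h_x(A)y$. For any
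polynomial $h$, the matrix $(h(z)I-h(A))(zI-A)^{-1}$ is polynomial in $z$. Therefore
$h_yV-h_xU$ is a polynomial. Introduce the polynomials
\[
P_k:=a\cdot(y_kV-x_kU).
\]
Taking polynomial parts at infinity gives $h_yV-h_xU=\sum_kT_k^+P_k$. Subtracting
$\sum_k(1-\chi(|z|/R_k))z^{-k}P_k$ from both sides, we find
\begin{equation}\label{ident}
\mathcal E=\sum_kT_kP_k .
\end{equation}

By Lemma \ref{quad}, $\|v\|_2\le1$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{point}
|U(s)|,\ |V(s)|\le(2\re s)^{-1/2}\qquad(\re s>0).
\end{equation}
The functions $a(s)U(s)/a(-s)$ and $a(s)V(s)/a(-s)$ belong to $H^2$ of the left
half-plane, and on the imaginary axis they have the same moduli as $U$ and $V$. So
they are bounded by $|2\re s|^{-1/2}$ for $\re s<0$. Lemma \ref{cont} now yields
\begin{equation}\label{Pk}
\int_{\Gamma_k^\pm}\frac{|P_k(s)|}{|s|^k}\frac{|ds|}{|s|}\le Cy_k\mu_kR_k^{-1/2}.
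\end{equation}

\emph{Step 3: localization at the scale $\rho$.} Put $z_j=j\rho e^{i\pi/4}$ for
$j=1,2,3$, and $\psi(s)=s^2/\prod_j(s-z_j)$. Partial fractions in $s$ give
\begin{equation}\label{kernel}
\frac{\psi(s)}{\psi(z)(s-z)}=\frac1{s-z}-\sum_{j=1}^3\frac{d_j(z)}{s-z_j},\qquad
d_j(z)=\frac{\operatorname{Res}_{z_j}\psi}{\psi(z)(z-z_j)} .
\end{equation}
Each $d_j$ is a fixed rational function of $z/\rho$, and $[d_j]_\rho\le C$. Define
\[
\mathcal DF(z):=F(z)-\sum_jd_j(z)F(z_j).
\]
By \eqref{gam}, \eqref{upper} and \eqref{point},
$|\mathcal E(z_j)|\le CG(\rho)\rho^{-1/2}$. In view of \eqref{ident}, estimate
\eqref{goal} will therefore follow from
\begin{equation}\label{each}
[\mathcal DT_kP_k]_\rho\le Cy_k\gamma_k(\rho)\rho^{-1/2}.
\end{equation}
If $\rho/4\le R_k\le8\rho$, this is immediate from \eqref{cauchy}, \eqref{Pk} and
\eqref{gam}. Otherwise, $T_k$ coincides with the same $T_k^\pm$ near $i\rho$ and at
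all the $z_j$. Then $\mathcal DT_kP_k$ is the integral \eqref{cauchy} with $1/(s-z)$
replaced by the kernel \eqref{kernel}. After multiplication by $s$, this kernel has
seminorm $[\,\cdot\,]_\rho$ at most $C\rho/R_k$ if $R_k>8\rho$, and at most
$C(R_k/\rho)^3$ if $R_k<\rho/4$. By \eqref{Pk} and \eqref{gam}, the left side of
\eqref{each} is at most $Cy_k\gamma_k(\rho)R_k^{-1/2}$ in the first case, and at most
$Cy_k\gamma_k(\rho)R_k^{1/2}/\rho$ in the second. Each bound implies \eqref{each}.
\end{proof}

\section{Proof of the main result}

We prove (i)--(iii) here, starting with the examples. Part (iv) is proved in
Section \ref{norms}. In all the examples $x_k=(-1)^{k-1}y_k$.

\paragraph{Lower bounds for $1\le p<2$.}
We arrange for the change of signs to act as the Hilbert transform. Let $n=2d$, let
$A_0$ be the companion matrix of the even polynomial
$a^0(s)=\prod_{j=1}^d(s^2+j^2)$, and set
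\[
y=\int_0^\infty\frac{\nu(R)\,dR}{a^0(R)\sqrt R},\qquad
x=\int_0^\infty\frac{\nu(-R)\,dR}{a^0(R)\sqrt R}.
\]
The integrals converge and $|x|\le y$. Let $\ell$ be the left eigenvector of $A_0$
for $\zeta=ij$, where $1\le|j|\le d$. By \eqref{left}, with principal square roots,
\[
\ell\tp y=\pi(-\zeta)^{-1/2}\ne0,\qquad
\ell\tp x=-\pi\zeta^{-1/2}=i\operatorname{sgn}(j)\,\ell\tp y .
\]
Thus, as $q$ varies, $u_0=q\tp e^{A_0t}y$ runs through all real trigonometric
polynomials of degree at most $d$ with mean zero. Moreover,
$q\tp e^{A_0t}x=-\tilde u_0$, where $\tilde u_0$ is the conjugate function.

Keep $q,x,y$ fixed and take the Hurwitz polynomial $a(s)=a^0(s+\varepsilon)$. Then
$e^{\varepsilon t}u$ and $e^{\varepsilon t}v$ are $2\pi$-periodic, and they converge
uniformly to $u_0$ and $-\tilde u_0$ as $\varepsilon\downarrow0$. Summing over the
periods and passing to the limit, we obtain
\begin{equation}\label{conj}
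\|\tilde u_0\|_{L^p(0,2\pi)}\le M_p(2d)\,\|u_0\|_{L^p(0,2\pi)} .
\end{equation}

For $p=1$ take $u_0=2\sum_{j=1}^d(1-\frac j{d+1})\cos jt$. This is the Fej\'er kernel
minus one, so $\|u_0\|_1\le4\pi$. On the other hand,
\[
\frac\pi2\|\tilde u_0\|_1\ge\int_0^{2\pi}\tilde u_0(t)\frac{\pi-t}2\,dt
=2\pi\sum_{j=2}^{d+1}\frac1j .
\]
Since $M_1$ is nondecreasing, the lower bound in (i) follows.

For $1<p<2$, density extends \eqref{conj}, with the constant $\sup_NM_p(N)$, to all
real periodic $L^p$ functions with mean zero. Apply it to the periodization of
$w(Lt)$, where $w\in C_c^\infty(\R)$ is real and has zero integral. As
$L\to\infty$, the conjugate function evaluated at $t/L$ converges pointwise to the
Hilbert transform of $w$. Such functions $w$ are dense in real $L^p(\R)$. By Fatou's
lemma, $\sup_NM_p(N)$ is at least the norm of the Hilbert transform on that space,
which is $\tan\frac\pi{2p}$ by Pichorides' theorem \cite{Pi}.

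\paragraph{Lower bound for $2<p<\infty$.}
This example uses the dispersion produced by powers of the Cayley transform, an
effect familiar from difference schemes \cite{BTW}. The bound is trivial for
$n\le3$, so let $n\ge4$. Take
\[
a(s)=(s+1)^n,\qquad y=\nu(1),\qquad x=\nu(-1),
\]
and write $q(z)=q\tp\nu(z)$. By \eqref{nu} and the resolvent identity,
\[
v(t)=q(-1)e^{-t},\qquad
U(z)=\frac{2^n}{1-z}\Big(\frac{q(z)}{a(z)}-\frac{q(1)}{a(1)}\Big).
\]
The map $q\mapsto U$ is injective, so every real strictly proper function with
denominator $(z+1)^n$ occurs. Choose $q$ so that
\[
U(z)=\frac{4z}{(z+1)^3}\Big(\frac{z-1}{z+1}\Big)^{n-3}.
\]
Evaluating $(z+1)^nU(z)$ at $z=-1$ gives $|q(-1)|=1$, whence
$\|v\|_p=p^{-1/p}\ge1/2$. Plancherel's theorem gives $\|u\|_2\le C$, and
\[
|u(t)|=\frac1{2\pi}\Big|\int_\R\frac{4i\omega}{(1+i\omega)^3}\,
e^{i(\omega t-2(n-3)\arctan\omega)}\,d\omega\Big| .
\]
On $\rho\le|\omega|\le2\rho$, the second derivative of the phase has modulus at
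least $cn\min(\rho,\rho^{-3})$. The supremum and the variation of the amplitude
there are at most $C\min(\rho,\rho^{-2})$. By van der Corput's lemma, this range
contributes at most $Cn^{-1/2}\min(\rho^{1/2},\rho^{-1/2})$. Summing over dyadic
$\rho$ gives $\|u\|_\infty\le Cn^{-1/2}$. Therefore
\[
\|u\|_p\le\|u\|_2^{2/p}\|u\|_\infty^{1-2/p}\le Cn^{1/p-1/2},
\]
which proves the lower bound in (iii).

\paragraph{Upper bound for $1<p<2$.}
Let $m$ be as in Lemma \ref{mult}, and let $m(D)$ be the associated Fourier
multiplier. Fix a smooth function $\Phi$ supported in $[-2,2]$ and equal to $1$ on
$[-1,1]$. For $j\in\Z$ put
\[
\Phi_j(\omega)=\Phi(2^{-j}\omega),\qquad\phi_j=\Phi_j-\Phi_{j-1},\qquad
\kappa_j(t)=2^j(1+2^j|t|)^{-2}.
\]
Suppose that a $C^2$ function is supported in $|\omega|\le2^{j+1}$ and that its
$l$-th derivative is bounded by $B2^{-jl}$ for $l\le2$. Integration by parts shows
that its inverse Fourier transform $K$ satisfies
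\begin{equation}\label{decay}
|K|+2^{-j}|K'|\le CB\kappa_j .
\end{equation}
This applies, with $B=C$, to $\Phi_j$ and to $\phi_jm$. Let $K_j$ be the inverse
transform of $\phi_jm$. We also note that
\begin{equation}\label{sum}
\sum_j2^{j\theta}\kappa_j(t)\le Ct^{-1-\theta}\qquad
\big(t>0,\ \theta\in\{-\tfrac12,0,\tfrac12\}\big).
\end{equation}

For $w\in L^1+L^2$ on $(0,\infty)$, with Laplace transform $W$, define for $t>0$
\begin{gather*}
w_\rho(t):=\int_0^\infty e^{-\rho\tau}w(t+\tau)\,d\tau,\qquad
\beta_j(w):=2^{j/2}\|w_{2^j}\|_{L^2(0,\infty)},\\
Hw:=\Big|m(D)w-\sum_jW(2^j)K_j\Big|+\sum_j\beta_j(w)\kappa_j .
\end{gather*}
We claim that
\begin{equation}\label{dom}
|v(t)|\le C\,Hu(t)\qquad\text{for almost every }t>0 .
\end{equation}

The functions $u_\rho$ and $v_\rho$ are the responses obtained on replacing $q$ by
$(\rho I-A\tp)^{-1}q$. Their Laplace transforms are $(U(z)-U(\rho))/(\rho-z)$ and
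$(V(z)-V(\rho))/(\rho-z)$. Since $m$ does not depend on $q$, Lemma \ref{mult} applies
to them. With $\rho=2^j$, it gives on the imaginary axis
\begin{equation}\label{split}
\phi_jV=\phi_jm\,\big(U-U(2^j)\big)+E_j+V(2^j)\phi_j ,
\end{equation}
where $E_j$ satisfies the hypothesis of \eqref{decay} with $B=C\beta_j(u)$. Next,
evaluate the transform of $v_\rho$ at $2\rho$ and use
$\|v_\rho\|_2\le\|u_\rho\|_2$. This gives $|V(2^j)-V(2^{j+1})|\le\beta_j(u)$.
Summation by parts yields
\[
\sum_{|j|\le N}V(2^j)\phi_j=\sum_{j=-N}^{N-1}\big(V(2^j)-V(2^{j+1})\big)\Phi_j
+V(2^N)\Phi_N-V(2^{-N})\Phi_{-N-1}.
\]
The inverse transforms of the last two terms tend to zero at each $t>0$, because $V$
is bounded on $(0,\infty)$ and $\kappa_j(t)\to0$ as $|j|\to\infty$. Now sum
\eqref{split} over $|j|\le N$ and invert the Fourier transform. The sums of
$\phi_jV$ and of $\phi_jmU$ converge in $L^2$, so letting $N\to\infty$ along a
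subsequence proves \eqref{dom}.

Both $|W(2^j)|$ and $\beta_j(w)$ are at most $\min(\|w\|_1,2^{-j/2}\|w\|_2)$. By
\eqref{sum},
\[
Hw(t)\le|m(D)w(t)|+C\min\big(t^{-1}\|w\|_1,\ t^{-1/2}\|w\|_2\big).
\]
Together with Mikhlin's theorem, this shows that the sublinear operator $H$ is of
weak types $(1,1)$ and $(2,2)$ with absolute constants. Marcinkiewicz interpolation
gives
\begin{equation}\label{Hp}
\|Hw\|_p\le\frac C{(p-1)(2-p)}\|w\|_p\qquad(1<p<2).
\end{equation}
With \eqref{dom}, this completes the proof of (ii).

\paragraph{Upper bound for $p=1$.}
Let $w\in L^2$ be supported in $[0,T]$. Then $w_\rho$ vanishes beyond $T$ and is
bounded by $\|w\|_1$, so $\beta_j(w)\le(2^jT)^{1/2}\|w\|_1$. For $0\le\tau\le T$ and
$t>2T$, estimate \eqref{decay} gives
\[
|K_j(t-\tau)-e^{-2^j\tau}K_j(t)|\le C\min(1,2^jT)\kappa_j(t)\le C(2^jT)^{1/2}\kappa_j(t).
\]
Since $m(D)w=\sum_jK_j*w$ in $L^2$, it follows from \eqref{sum} that
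\[
Hw(t)\le CT^{1/2}t^{-3/2}\|w\|_1\qquad\text{for almost every }t>2T .
\]
On $(0,2T)$ we use H\"older's inequality and \eqref{Hp}, with the exponent $r$ whose
conjugate is $r'=3+\log n$. The result is
\begin{equation}\label{H1}
\|Hw\|_1\le C\|w\|_1+Cr'T^{1/r'}\|w\|_r .
\end{equation}
Let $u^{[l]}$ be the restriction of $u$ to $[2^l,2^{l+1})$, and put
$B_l=\int_{2^{l-1}}^{2^{l+2}}|u|$. Lemma \ref{nik} gives
$\|u^{[l]}\|_\infty\le n2^{1-l}B_l$, so $\|u^{[l]}\|_r\le(n2^{1-l})^{1/r'}B_l$. By
\eqref{H1},
\[
\|Hu^{[l]}\|_1\le Cr'n^{1/r'}B_l\le C(\log n)B_l .
\]
The series $\sum_lu^{[l]}$ converges to $u$ in $L^2$, and $H$ is sublinear and of
weak type $(2,2)$. Hence $Hu\le\sum_lHu^{[l]}$ almost everywhere. As
$\sum_lB_l=3\|u\|_1$, estimate \eqref{dom} gives $\|v\|_1\le C(\log n)\|u\|_1$. This
completes the proof of (i).

\paragraph{Upper bound for $2<p<\infty$.}
Let $A$ have simple eigenvalues $\zeta_j$ with left eigenvectors $\ell_j$. Taking
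real and imaginary parts extends Lemma \ref{quad} to complex $q$. In particular,
$\ell_j\tp y=0$ implies $\ell_j\tp x=0$. For the remaining indices put
$f_j=\ell_j\tp x/\ell_j\tp y$. Letting $q$ run over the linear combinations of these
$\ell_j$, the lemma says that
\[
\Big[\frac{1-f_j\bar f_l}{-\zeta_j-\bar\zeta_l}\Big]\succeq0 .
\]
By Pick's theorem, the values $f_j$ are interpolated at the $\zeta_j$ by an analytic
function $f$ with $|f|\le1$ in the left half-plane, and the interpolant of least norm
is rational of degree at most $n-1$ \cite[Chapter I]{Ga}. For this function
$x=f(A)y$. Write $f(z)=f(\infty)+\int_0^\infty h(\tau)e^{z\tau}d\tau$, where $h$ is a
decaying exponential polynomial. Its translates span a space $\mathcal H$ of
dimension at most $n-1$. For $t\ge0$ we have
\begin{equation}\label{F}
v(t)=Fu(t),\qquad Fw(t):=f(\infty)w(t)+\int_0^\infty h(\tau)w(t+\tau)\,d\tau ,
\end{equation}
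and $F$ is a contraction on $L^2(\R)$.

We now apply the decomposition of \cite{NOT}, with $\mathcal H$ in place of a span of
pure frequencies. Let $w\in L^1(\R)$ and $\lambda>0$. The set $\Omega$ where the
maximal function of $w$ exceeds $\lambda$ has measure at most $C\|w\|_1/\lambda$, and
$|w|\le\lambda$ almost everywhere outside it. Decompose $\Omega$ into Whitney
intervals $\Delta$, whose triples $3\Delta$ lie in $\Omega$ and have bounded overlap,
and for which $\int_\Delta|w|\le C\lambda|\Delta|$. By Lemma \ref{nik} and the Riesz
representation theorem, there is $w_\Delta$ supported in $3\Delta$ with
\[
\|w_\Delta\|_2^2\le Cn\lambda^2|\Delta|,\qquad
\int w_\Delta\,g=\int_\Delta w\,g\quad(g\in\mathcal H).
\]
The function $F(w1_\Delta-w_\Delta)$ vanishes to the right of $3\Delta$ by
\eqref{F}. It also vanishes to the left, because $h(\cdot-t)\in\mathcal H$. So
$Fw=Fw^*$ outside $\Omega$, where $w^*=w1_{\R\setminus\Omega}+\sum_\Delta w_\Delta$
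satisfies $\|w^*\|_2^2\le Cn\lambda\|w\|_1$. For $\alpha>0$ and
$\lambda=\alpha/\sqrt n$, this gives
\[
|\{|Fw|>\alpha\}|\le|\Omega|+\alpha^{-2}\|w^*\|_2^2\le C\sqrt n\,\|w\|_1/\alpha .
\]
By interpolation, $F$ has norm at most $C_rn^{1/r-1/2}$ on $L^r(\R)$ for $1<r<2$. A
convolution operator has the same norm for conjugate exponents, so \eqref{F} yields
$\|v\|_p\le C_pn^{1/2-1/p}\|u\|_p$. This completes the proof of (iii).

\section{Arbitrary Lyapunov norms}\label{norms}

We finally drop the requirement that the cost be given by an integral.

\begin{definition}
A \emph{Lyapunov norm} for $A$ is a norm $\mathcal N$ on $\R^n$ such that
$\mathcal N(e^{At}\xi)\le\mathcal N(\xi)$ for all $\xi\in\R^n$ and $t\ge0$.
\end{definition}

The following example shows that such a norm can violate \eqref{maj} by a factor
arbitrarily close to $2n-1$. It uses widely spaced real poles, a familiar device in
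examples about peak gains. Let $a(s)=\prod_{j=1}^n(s+\lambda_j)$ with
$\lambda_j=L^{2j}$, and let $L\to\infty$ with $n$ fixed. By \eqref{left}, the $k$-th
entry of the left eigenvector $\ell_j$ is the elementary symmetric polynomial of
degree $n-k$ in the $\lambda_l$ with $l\ne j$, as in \cite{F1}. Comparing dominant
monomials gives
\[
[\ell_j]_k=(1+o(1))\,a_k\min(1,\lambda_k/\lambda_j).
\]
Put $(c_1,\dots,c_n)=(1,2,\dots,2)$ and
\[
y_k=\frac{c_k}{L^ka_k},\qquad x_k=(-1)^{k-1}y_k,\qquad q=\sum_j(-1)^{j-1}L^j\ell_j .
\]
Then $L^j[\ell_j]_ky_k=(1+o(1))c_kL^{-|j-k|}$. Write
$\varepsilon_j=e^{-\lambda_jt}$ and $\varepsilon_{n+1}=0$. Uniformly in $t\ge0$,
\[
u(t)=\sum_{j=1}^n(-1)^{j-1}(\varepsilon_j-\varepsilon_{j+1})+o(1),\qquad
v(t)=\sum_{j=1}^nc_j\varepsilon_j+o(1).
\]
Since $1\ge\varepsilon_1\ge\dots\ge\varepsilon_{n+1}$, we get
$\|u\|_\infty\le1+o(1)$, whereas $v(0)\to2n-1$. Hence $M_\infty(n)\ge2n-1$. For
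$Q=qq\tp$, the cost $J_\infty$ is a Lyapunov norm, because $q$ has a nonzero
component along every $\ell_j$.

No Lyapunov norm behaves worse than this.

\begin{theorem}
We have $M_\infty(n)=2n-1$. If $A$ is a Hurwitz companion matrix of order $n$ and
$\mathcal N$ is a Lyapunov norm for $A$, then
\[
|x|\le y\quad\Longrightarrow\quad\mathcal N(x)\le(2n-1)\,\mathcal N(y).
\]
No smaller constant is valid for all such $A$ and $\mathcal N$, even if the
eigenvalues are required to be real and simple.
\end{theorem}
\begin{proof}
We use \eqref{F} and the Hankel singular value bound of \cite{BD,GCP}. The operator
on $L^2(0,\infty)$ with kernel $h(t+\tau)$ sends $w$ to the function
$t\mapsto Fw(-t)$. It is therefore a contraction, and its rank is at most $n-1$. Its
singular value decomposition reads
\[
h(t+\tau)=\sum_js_j\varphi_j(t)\psi_j(\tau),\qquad0<s_j\le1,
\]
with at most $n-1$ terms and continuous functions $\varphi_j,\psi_j$ of unit $L^2$
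norm. Setting $t=\tau$ and integrating the modulus gives
$\frac12\int_0^\infty|h|\le n-1$. Since $|f(\infty)|\le1$, we obtain
$\|v\|_\infty\le(2n-1)\|u\|_\infty$. Together with the example, this proves
$M_\infty(n)=2n-1$, which is Theorem \ref{main}(iv).

Given $\mathcal N$ and $x$, the Hahn--Banach theorem provides $q$ with
$q\tp x=\mathcal N(x)$ and $|q\tp\xi|\le\mathcal N(\xi)$ for all $\xi$. Then
\[
\mathcal N(x)=v(0)\le(2n-1)\|u\|_\infty\le(2n-1)\,\mathcal N(y).
\]
Sharpness was shown above.
\end{proof}

\section{Conclusion}

Entrywise nonnegativity of the solution of \eqref{lyap}, for a Hurwitz companion
matrix, is a comparison principle between initial states. We have found the order of
growth of the best constant in this principle for every $L^p$ cost. A dimension-free
version holds exactly for $1<p\le2$. It fails logarithmically at $p=1$, and by a
power of $n$ for every $p>2$. For $p>2$ the real-spectrum hypothesis of \cite{F1} does
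not improve the order of growth. For the peak cost and for general Lyapunov norms the
best constant is $2n-1$.

Two questions are left open. For $1<p<2$ we have not determined $\sup_nM_p(n)$, which
is finite and at least $\tan\frac\pi{2p}$. Also, our example for $p=1$ has nonreal
eigenvalues, and we have not determined the order of growth at $p=1$ when the
spectrum is required to be real.

\end{document}
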